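# Successive Power Adjustment for Minimum-Energy Broadcast Is PLS-Complete in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract**

Successive power adjustment (SPA), due to Yuan, Bauer and Haugland, improves a wireless broadcast tree by two operations, enhanced sweep and successive shrink. Its cubic running time comes from stopping after $N$ iterations, where $N$ is the number of nodes. We ask how hard it is to finish the search, that is, to find a tree that neither operation improves. We prove that this problem is PLS-complete for nodes in the Euclidean plane and link powers $d^\alpha$, for every fixed even $\alpha\ge2$. We also prove that some such networks have an initial tree from which every sequence of improving moves needs $2^{N^{\Omega(1)}}$ moves to reach a local optimum. Both constructions use integer coordinates with polynomially many bits.

*Key words:* Broadcast, Local search, Minimum energy, PLS-completeness, Wireless networks

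## 1 Introduction

In minimum-energy broadcast, a source must reach all nodes of a wireless network along a directed tree. Each node pays the power needed for its most distant child, and the total power is to be minimized. The problem is NP-hard even in the plane [4,6], where constant-factor approximations are known for $\alpha\ge2$ [1,5].

Good trees are usually obtained by local search. Wieselthier et al. [19] introduced the construction algorithm BIP and the sweep operation. Sweeps that may raise a power appear in [13,16], and shrink operations in [7]. Yuan, Bauer and Haugland [20] combined enhanced sweep and successive shrink into algorithm SPA. They showed that a best move can be found in $O(N^2)$ time, and reported near-optimal trees. Fast evaluation of moves is studied further in [2].

These complexity results concern a single iteration. Plain sweep never raises a power, so it stops after at most $N^2$ improving rounds [20]. No such argument applies to SPA, which is simply cut off after $N$ iterations. Would a larger polynomial cut-off always give a local optimum? Can a local optimum be found efficiently by other means? We are not aware of earlier work on these questions.

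Our results hold for nodes in the plane and every fixed even $\alpha\ge2$, including the values 2 and 4 tested in [20].

- Finding a tree that SPA cannot improve is PLS-complete (Theorem 8). Hence both answers are negative, unless every problem in the class PLS of [12] can be solved in polynomial time.
- Without any complexity assumption, some initial trees are $2^{N^{\Omega(1)}}$ improving moves away from every local optimum that they can reach (Theorem 9).

The closest earlier results concern other problems. PLS-completeness is known for weighted covering and packing problems [9,14], which have no geometric constraint. It is also known for Euclidean clustering [3,15], in a dimension that grows with the input. In the plane, exponentially long runs are known for 2-opt [11] and $k$-means [18], but these do not make local optima hard to find.

The proof has to overcome two obstacles. First, a move must be simulated over long distances in the plane without any uphill step. Second, SPA cannot reverse a path, so geometric gadgets tend to have unintended local optima. We remove these by using the two operations together. One enhanced sweep at the source turns any tree above a certain power into a star, and one successive shrink turns the star into a tree of the intended form. Two further ingredients are borrowed. Weak terms that steer otherwise indifferent variables come from [10,17], and chains of closely spaced nodes are a familiar device in geometric NP-hardness proofs.

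Section 2 gives definitions. Sections 3 and 4 prepare two auxiliary problems, and Section 5 realizes the second one as a wireless network. The main results follow in Section 6, and Section 7 concludes.

## 2 Preliminaries

Nodes are distinct points in the plane, $s$ is the source, and $p_{ij}=|i-j|^\alpha$. A *tree* spans all nodes and is directed away from $s$. The power $P_T(i)$ is the largest $p_{ij}$ over the children $j$ of $i$, or zero for a leaf, and $c_T=\sum_iP_T(i)$. In the *star*, all other nodes are children of $s$. The moves of [20] are as follows.

- **Enhanced sweep** at $i$ with level $p_{ij}$. Every $k\ne i$ with $p_{ik}\le p_{ij}$ that is not an ancestor of $i$ becomes a child of $i$.
- **Successive shrink** at $i$. The children of $i$ are moved one at a time, the most distant first. Child $j$ goes to an eligible node whose power increases least. All nodes except $i$, $j$ and the descendants of $j$ are eligible. The move may end after any number of children.

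A tree is *SPA-optimal* if no move lowers $c_T$.

**Remark 1.** Ties may be resolved by any fixed polynomial-time rule. Read literally, Figure 9 of [20] also halts when the two operations give equal improvements. We assume that one of the two moves is then taken. □

A PLS-reduction maps instances to instances, and local optima back to local optima, in polynomial time [12]. We use one result from the literature: finding a cut that no flip of a single vertex improves is PLS-complete for graphs of maximum degree five with positive integer weights [10].

We write $[A]$ for the indicator of $A$. A state of a system of variables is *stable* if no change of one variable lowers its objective. The notation $1=\varepsilon_0\gg\varepsilon_1\gg\varepsilon_2\gg\cdots$ means that, for each $i$, the terms carrying $\varepsilon_{i+1},\varepsilon_{i+2},\dots$ always have total absolute value below $\varepsilon_i/10$. Polynomially many bits suffice for all such choices below.

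## 3 Register Systems

A *register system* is a planar bipartite graph without isolated vertices. Its vertices are variables: *registers* with finite domains on one side, and *bits* on the other. The objective $E$ is a sum of integer tables, one for each vertex and one for each edge. Degrees and domain sizes are bounded by an absolute constant.

**Proposition 1.** Finding a stable state of a register system is PLS-hard.

*Proof.* Take a Max-Cut instance of degree at most five without isolated vertices. Draw it with straight edges, no three of which cross at one point. Put a register at every vertex and every crossing. The register at vertex $u$ has a Boolean component $\chi_u$, the side of $u$. Call $u$ *unhappy* if flipping it improves the cut.

An edge $e=uv$ with $u<v$ passes through registers $g_0,\dots,g_k$. Give it four *tracks* of Boolean values, with positions $0,\dots,L=2k$. Position $2i$ is a component of $g_i$, and each odd position is a bit adjacent to the two registers beside it. The resulting graph is planar, and a register has at most 21 Boolean components.

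A track $z$ *copies* a value $z_{-1}$, available at one of its ends, with strength $\varepsilon$ if $E$ contains
$$\varepsilon\sum_{l=0}^{L}(L+1-l)[z_l\ne z_{l-1}],$$
where positions are counted from that end. Correcting the first wrong position lowers this sum by at least $\varepsilon$.

Let $1\gg\varepsilon_1\gg\varepsilon_2\gg\varepsilon_3$. Two tracks copy $\chi_u$ to $v$ and $\chi_v$ to $u$ with strength $\varepsilon_1$. Using its copies, the register at $u$ evaluates $\beta_e$, defined as $1-\chi_v$ if $u$ is unhappy and $\chi_u$ otherwise. The third track $b$ copies $\beta_e$ with strength $\varepsilon_2$. The fourth track $f$ contributes
$$w_e\Big([\chi_u\ne f_0]+\sum_{l=1}^L[f_l\ne f_{l-1}]+[f_L=\chi_v]\Big)+\varepsilon_3\sum_{l=0}^L[f_l\ne b_{2\lfloor l/2\rfloor}].\tag{1}$$
Finally, scale $E$ to integers.

In a stable state the first two tracks are correct, and hence so is the third. Suppose that $u$ is the smallest unhappy vertex.

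On an edge $uv$ with $u<v$, all $f_l$ equal $\beta_e=1-\chi_v$. Otherwise, correcting the last wrong position would gain $\varepsilon_3$ without increasing the first part of (1). On an edge $tu$ with $t<u$, all $f_l$ equal $\beta_e=\chi_t$, by the same argument for the first wrong position.

As a function of $\chi_u$, the first part of (1) therefore equals $w_e[e\text{ is uncut}]$ on every edge at $u$. Flipping $\chi_u$ lowers $E$, a contradiction. □

The next system will give the unconditional lower bound.

**Proposition 2.** For every $n$ there is a register system with $O(n)$ variables, $O(n)$-bit tables and a state $\xi^0$ with the following property. Every sequence of single-variable changes that leads from $\xi^0$ to a stable state and keeps $E\le E(\xi^0)$ has at least $2^n$ steps.

*Proof.* Encode each of $\sigma_0,\dots,\sigma_{n-1}\in\mathbb Z_4$ by two bits in Gray code, and let $\sigma_n=1$ be constant. Put $d_i=(2\sigma_i-\sigma_{i-1})\bmod4$ for $1\le i\le n$.

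Consider the twelve pairs $(\sigma_i,\sigma_{i-1})$ with $d_i\le2$. Give each an outgoing arc, which increments $\sigma_i$ if $d_i=0$ and increments $\sigma_{i-1}$ otherwise. Each pair then also has exactly one incoming arc.

Let $a_1=2$, $a_{i+1}=2a_i+3$ and $H=2a_n+1$. Register $i$ holds one of the twelve arcs. It contributes $a_id_i$ if the bits form the tail of this arc, $a_id_i+1$ if they form its head, and at least $H$ otherwise. This is a sum of tables, because an arc fixes three bits and leaves the fourth free. The graph is planar.

In $\xi^0$, let $\sigma_0=\dots=\sigma_{n-1}=0$ and let all registers hold outgoing arcs. Then $E(\xi^0)=2a_n\ge2^n$.

Among states with $E<H$, every single change alters $E$ by exactly one. This is clear for a register. Incrementing $\sigma_0$ adds $1-a_1=-1$, and incrementing $\sigma_i$ with $0<i<n$ adds $(2a_i+1)+(1-a_{i+1})=-1$. Decrements reverse these changes.

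In a stable state with $E<H$, all registers hold outgoing arcs. If $i$ were the smallest index with $d_i>0$, then $\sigma_{i-1}$ could be incremented. Hence $E=0$, and the bound follows. □

## 4 Level Systems

A *level system* is a planar graph whose vertices and edges we call *cells* and *links*. Cell $v$ has a level $x_v\in\{0,\dots,\ell_v\}$, with $\ell_v$ bounded by a constant. The objective is
$$\Phi(x)=\sum_vU_v(x_v)+\sum w\,[x_u<i][x_v<j].\tag{2}$$
Each term of the second sum is a *conflict*. It belongs to a link $uv$ and has $i,j\ge1$ and $w>0$.

The positive levels of each cell are divided into *low* levels and, above them, *high* levels. We require the conflicts on a link to have distinct types among (low, low), (low, high) and (high, low).

A drawing will force us to subdivide edges many times. The next result allows this.

**Proposition 3.** From a register system one can compute a planar multigraph $M$ on its variables, of bounded degree and without isolated vertices, and a parity for each edge. Take any subdivision that gives every edge at least three inner vertices, their number having the prescribed parity. On this subdivision one can compute a level system and a map $x\mapsto\xi(x)$, which reads each variable from its own cell, such that:

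(a) If $x$ is stable, then $\xi(x)$ is stable.

(b) Always $\Phi(x)\ge E(\xi(x))$. Every state $\xi$ equals $\xi(x)$ for some $x$ with $\Phi(x)<E(\xi)+1$.

All computations take polynomial time.

*Proof.* The levels of a register $g$ enumerate its domain. The levels of a bit $y$ enumerate pairs $(m,\varphi)$, ordered first by the *mode* $m\in\{0,1,2,3\}$. The value of the bit is $[m\ge2]$. The *view* $\varphi$ lists a value $\varphi_g$ for each adjacent register. Call $y$ *content* if flipping it would not lower $E$ when the registers are as in its view.

With $1\gg\varepsilon_1\gg\dots\gg\varepsilon_4$, put
$$\hat E=E+\varepsilon_1\sum_{gy}[\varphi_g\ne x_g]+\varepsilon_2\sum_y\big[\,[m\in\{0,3\}]\ne[y\text{ is content}]\,\big].$$

A function of two levels is a linear combination of products of threshold indicators. For Boolean $X,Y$, the products $-2XY$ and $2XY$ differ from $[X\ne Y]$ and $[1-X\ne Y]$, respectively, by functions of one variable. Thus $\hat E$ is a sum of functions of one level and of terms $w[X\ne Y]$ with $w>0$. Here $X$ is $[x_g\ge i]$ or its complement, and $Y=[x_y\ge j]$. The *main terms* come from $E$ and have $Y=[m\ge2]$. The others are *view terms*. Let $M$ have one edge for each term.

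Suppose that such an edge receives inner cells $1,\dots,L$, numbered from $g$. Each has a Boolean value $Z_l$. Put $Z_0=X$ and $Z_{L+1}=Y$, and replace the term by
$$\sum_{l=0}^L\big(w+(L-l)\varepsilon_4\big)[Z_l\ne Z_{l+1}].\tag{3}$$
On a view path, the cell holds only $Z_l$. On a main path, it holds a mode $m_l\in\{0,1,2,3\}$, and $Z_l=[m_l\ge2]$. For a main path we put $m_{L+1}=m$ and also add
$$\varepsilon_3\sum_{t\in\{1,3\}}\sum_{l=1}^L l\,\big[\,[m_l\ge t]\ne[m_{l+1}\ge t]\,\big].\tag{4}$$
This defines $\Phi$. The purpose of (3) is to carry the register's value to $y$. When $y$ is content, (4) carries the value of $y$ back.

*Form (2).* Number the levels of cells $L,L-2,\dots$ in reverse order. Choose the parity of $L$ so that cell 1 is reversed exactly when $X=[x_g\ge i]$. Every disagreement indicator in (3) and (4) then has the form $[A=B]=2AB+1-A-B$, where $A=[x_u<i]$ and $B=[x_v<j]$.

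Declare level 3 of the cells on main paths to be high, as well as the levels of a bit with $m=3$. All other levels are low. A link carries either one conflict, which has a low side, or three conflicts, one of each permitted type.

*Part (b).* The sum (3) is at least $w[X\ne Y]$, so $\Phi\ge\hat E\ge E$. For the second claim, take correct views, all $Z_l=X$ for $1\le l\le L$, and all modes in $\{1,2\}$.

*Part (a).* Let $x$ be stable. We derive five properties in turn.

1. On view paths, all inner $Z_l$ equal $X$. Otherwise, correcting the first wrong one gains $\varepsilon_4$. Such a path thus contributes exactly $w[X\ne Y]$, whatever the level of $y$.
2. All views are correct. Otherwise, correcting a view while keeping $m$ gains at least $\varepsilon_1-\varepsilon_2$.
3. A bit is content exactly when $m\in\{0,3\}$. Otherwise, a change $0\leftrightarrow1$ or $2\leftrightarrow3$ gains $\varepsilon_2$ and loses less in (4).
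4. If $m\in\{0,3\}$, then $m_l=m$ on all main paths at $y$. Otherwise, set the last differing $m_l$ to $m$. This gains at least $\varepsilon_3$ in (4) and loses at most $\varepsilon_4$ in (3).
5. If $m\in\{1,2\}$, then all $m_l$ on these paths lie in $\{1,2\}$. Otherwise, moving the last extreme mode one step inwards gains at least $\varepsilon_3$. As in property 1, all inner $Z_l$ then equal $X$.

Suppose that $y$ is not content. By properties 1, 3 and 5, the change $1\leftrightarrow2$ of its mode alters $\Phi$ and $\hat E$ equally. By property 2 it gains at least $1-\varepsilon_2$. So all bits are content, and no bit can lower $E$.

By property 4, each main path now contributes $(w+L\varepsilon_4)[X\ne Y]$ as a function of its register. A change of a register that lowered $E$ would therefore lower $\Phi$. □

## 5 A Wireless Network for a Level System

Each cell will be a transmitter that is forced to cover a certain disk. Its level will be a tiny excess over the power that this requires.

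### 5.1 Disks and lines

**Proposition 4.** Let $M$ and the parities be as in Proposition 3, and let $M$ have $n$ vertices. In polynomial time one can construct a subdivision as required there, together with the following objects:

- for each cell $v$, a disk $B_v$ with centre $t_v$ and radius $1\le r_v=O(1)$, an *anchor* $q_v$ on its boundary, and a polygonal *line*, all with rational data;
- for each link $e$, a point $o_e$.

All disks lie within distance $\Lambda/2$ of the origin, where $\Lambda=n^{O(1)}$. For a constant $\kappa>0$, the following hold.

**(G1)** Any disk containing a set $S$ of at least two anchors has squared radius at least $\kappa+\sum_{q_v\in S}r_v^2$. Each $t_v$ is at distance at least $\kappa$ from the other disks.

**(G2)** For $e=uv$, the boundaries of $B_u$ and $B_v$ cross at $o_e$ at an angle of at least $\kappa$. One of $q_u,q_v$ lies at least $\kappa$ further right than $o_e$. The point $o_e$ is at distance at least $\kappa$ from all other disks, all other points $o_f$ and all lines. It is at distance at least $r_{v'}+\kappa$ from every anchor $q_{v'}$.

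**(G3)** The line of $v$ runs leftwards from $t_v$ to abscissa $-\Lambda$, inside $[-\Lambda,\Lambda]^2$, with absolute slope at most $1/\kappa$. Each of its points $z$ satisfies
$$|z-q_{v'}|\ge r_{v'}+\kappa\min\{1,|z-t_{v'}|\}\quad\text{for every cell }v'.$$
For $\eta<\kappa$, its points within distance $\eta$ of a centre or a boundary circle form $n^{O(1)}$ pieces of length $O(\eta)$.

*Proof.* See Appendix A. □

### 5.2 The nodes

Fix a level system on this subdivision, scaled to integer data. Put $W_v=r_v^\alpha$. We choose three parameters in turn: a sufficiently large $R=n^{O(1)}$, a sufficiently small $\eta=n^{-O(1)}$, and a sufficiently small $\theta$ with polynomially many bits.

*The source and the outer disks.* Choose a rational $\gamma$ such that
$$\tau:=R^\alpha-2\gamma^\alpha-\sum_vW_v\in[\eta^{3/2},2\eta^{3/2}].$$
Let $s=(-\gamma,0)$. Add two *outer* disks of radius $\gamma$, with centres $s\pm(0,R-\gamma)$, anchors $s\pm(0,R)$ and $W$-value $\gamma^\alpha$. As $\gamma/R$ is close to $2^{-1/\alpha}\in(0.7,1)$, these disks contain $s$ and are at distance $\Omega(R)$ from $[-\Lambda,\Lambda]^2$.

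All centres and anchors are nodes. Write $W(Q)$ for the total $W$-value of a set $Q$ of anchors. The set of all anchors has value $R^\alpha-\tau$.

*Line nodes.* Extend each line straight to $s$, and join the outer centres to $s$ by two more lines. For large $R$, the distance to $s$ decreases strictly along every line, and the anchor singled out in (G2) is farther from $s$ than $o_e$ by $\Omega(1)$. The last two assertions of (G3) remain valid with the new lines and disks included.

Place nodes along the lines at spacings between $\eta^2/3$ and $\eta^2$. Discard those within $\eta$ of a centre or a boundary circle, and merge coinciding nodes. The *predecessor* of a line node or centre is the next node towards $s$ on its line. The powers of all predecessor arcs sum to at most $n^{O(1)}\eta^2\le\tau/4$.

*Clusters.* Put
$$\Delta=\theta^{\alpha+1},\qquad\delta=\Delta^\alpha,\qquad\mu=\theta\delta,\qquad\zeta=\theta\mu.$$
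Let $h_v(i)=i\Delta$ if level $i$ is high, and $h_v(i)=i\delta$ otherwise. Let $\pi_v(z)=|z-t_v|^\alpha-W_v$. By (G2), $(\pi_u,\pi_v)$ are bi-Lipschitz coordinates near $o_{uv}$. We place *clients* as in Table 1.

**Table 1.** Clients near $o_{uv}$.

| Client for | Position $(\pi_u,\pi_v)$ | Price |
|---|---|---|
| each conflict $w[x_u<i][x_v<j]$ | $(h_u(i),h_v(j))$ | $\mu w$ |
| each level $i\ge1$ of $v$, on one chosen link $uv$ | $(i\theta,h_v(i))$ | $h_v(i)-h_v(i-1)-\mu(U_v(i)-U_v(i-1))$ |

A client of price $p$ has a private *relay* at distance $p^{1/\alpha}$, and the two form a *pair*. For a level client, the relay lies in the direction of $t_v$. For a conflict client, it lies in the direction of a centre whose level in the conflict is low. The pairs near $o_e$ form the *cluster* of $e$.

Let $C$ be a constant larger than the number of nodes in any cluster. For small $\theta$ we have three facts.

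**(F1)** All prices are positive and $O(\Delta)$. Each cluster lies within $O(\theta)$ of its point $o_e$.

**(F2)** Each relay lies strictly inside the disk towards whose centre it was displaced. Indeed, its client is either $O(\delta)$ outside that disk with price at least $\mu$, or $O(\Delta)$ outside with price at least $\Delta/2$. We have $\delta=o(\mu^{1/\alpha})$ and $\Delta=o(\Delta^{1/\alpha})$ as $\theta\to0$.

**(F3)** The power between a member of a pair of price $p$ and any node outside the pair exceeds $Cp$. Indeed, two conflict pairs in a cluster have different types, so the power between them is $\Omega(\Delta^\alpha)=\Omega(\mu/\theta)$. The power between a level pair and any other node is $\Omega(\theta^\alpha)=\Omega(\Delta/\theta)$.

Finally, round the cluster nodes to rational points so that no power changes by more than $\zeta$. This preserves (F1)–(F3). In each estimate below, rounding contributes $O(N\zeta)<\mu/4$. The network has $N=n^{O(1)}$ nodes and is computable in polynomial time.

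### 5.3 Moves at the source

**Proposition 5.** Consider a power assignment in which every anchor of a set $Q$ is reached by another node, and no node reaches both outer anchors. Suppose that its total is at most $W(Q)+\tau$. Then each $q_v\in Q$ is reached only by $t_v$. This centre reaches no other anchor and has power at most $W_v+\tau$. All remaining nodes have power at most $\tau$.

*Proof.* Let a node $z$ reach a nonempty set $S$ of anchors other than itself. We claim that its power is at least $W(S)+\Omega(\eta)$, unless $S=\{q_v\}$ and $z=t_v$.

If $|S|=1$, this follows from (G3) for line nodes, centres and $s$, from (G2) for cluster nodes, and from (G1) for anchors. The cases involving an outer anchor are immediate from its position. If $|S|\ge2$ and $S$ has no outer anchor, the claim follows from (G1) and $\alpha\ge2$.

Otherwise $S$ contains one outer anchor and some anchor of a cell. Every node is at distance $\gamma+\Omega(R)$ from at least one of these two. The power of $z$ is then at least $\gamma^\alpha+\Omega(R)>W(S)+1$.

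Now sum over all nodes and use $\tau=o(\eta)$. □

Call a tree *regular* if the conclusion of Proposition 5 holds with $Q$ the set of all anchors. The separation properties above give the following facts about a regular tree.

- Anchors are leaves.
- A node in the cluster of $uv$ has children only in that cluster. Its parent lies in the cluster or is $t_u$ or $t_v$.
- For a cell $v$, every child of $t_v$ outside $B_v$ is a cluster node.

**Proposition 6.** Every tree with $c_T\le R^\alpha$, other than the star, is regular. Every SPA-optimal tree is regular.

*Proof.* Reaching both outer anchors requires power at least $R^\alpha$, with equality only at $s$. If this happens in a tree with $c_T\le R^\alpha$, the tree is the star. The first claim thus follows from Proposition 5.

All nodes are within distance $R$ of $s$. An enhanced sweep at $s$ therefore turns any tree into the star, which has power $R^\alpha$. It remains to show that the star is not SPA-optimal.

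Apply successive shrink at $s$ to the star, until all remaining children are within distance $\eta^2$. Give each line node and centre an *allowance* equal to the power of its predecessor arc. Give each cluster node a suitable allowance $O(\theta)$. The allowances sum to at most $\tau/2$.

We show by induction that moving an anchor $q_v$ costs at most $W_v$, and that moving any other node costs at most its allowance. Let $Q$ be the set of anchors moved so far. By induction, Proposition 5 applies to $Q$ and the current powers, with the power of $s$ replaced by zero. Hence anchors are leaves, and cluster nodes have descendants only in their own cluster. Consider the next node $j$.

- If $j$ is a line node or a centre, its predecessor is not $s$ and is closer to $s$. The predecessor is thus still a child of $s$, and it is eligible.
- If $j=q_v$, then $t_v$ is eligible, at cost at most $W_v$.
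- If $j$ lies in the cluster of $uv$, then one of $q_u,q_v$ has already been moved. Its centre covers the corresponding disk, is eligible, and can take $j$ at cost $O(\theta)$.

The operation chooses a cheapest eligible parent, so the induction is complete. The resulting tree has power at most $(R^\alpha-\tau)+\tau/2+\eta^{2\alpha}<R^\alpha$. □

### 5.4 Moves at the cells

For a regular tree $T$, let $x_v(T)$ be the largest level $i$ with $P_T(t_v)\ge W_v+h_v(i)-\zeta$. Define
$$F(T)=\sum_{\text{cells }v}\big(P_T(t_v)-W_v\big)+\sum_{\text{cluster nodes }z}P_T(z).$$
A client of link $uv$ is *covered* by $x$ if its unrounded position satisfies $\pi_u\le h_u(x_u)$ or $\pi_v\le h_v(x_v)$. The prices of the level clients telescope. Hence, for a constant $F_0$ independent of $x$,
$$\sum_vh_v(x_v)+(\text{total price of the clients not covered by }x)=F_0+\mu\Phi(x).\tag{5}$$

**Proposition 7.**

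(a) Every regular tree satisfies $F(T)\ge F_0+\mu\Phi(x(T))-\mu/4$.

(b) If $T$ is SPA-optimal, then $x(T)$ is stable.

*Proof.* Write $x=x(T)$. Call a cell *overpowered* if $P_T(t_v)\ge W_v+\theta/2$. If no cell is overpowered, every client whose parent is a centre is covered by $x$.

(a) An overpowered cell alone contributes more than (5), which is $O(N\Delta)$. So assume that there is none. Every uncovered client then has its parent $z$ in its cluster.

Up to rounding, $P_T(z)$ is at least the total price of the clients that are children of $z$. This is clear if the only such child is the partner of $z$. Otherwise, apply (F3) to the pair of the most expensive one. Now use (5).

(b) The tree is regular by Proposition 6. We use the following observation about a shrink at a node $z$ that moves only cluster nodes. Suppose that each client to be moved is a leaf whose relay is not $z$. Suppose also that, for each relay to be moved, the centre in (F2) is not $z$. Then a relay moves at no cost, and a client moves at a cost of at most its price. By (F3), no step this cheap attaches anything to a leaf client. The clients therefore remain leaves, and their relays remain eligible throughout.

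*Step 1: every arc within a cluster leads from a relay to its own client.* Otherwise, let $z$ be a deepest tail of any other arc within a cluster. The clients among its children are leaves.

If the only child of $z$ is its own relay, moving that relay saves power at no cost. Otherwise $z$ has children outside its pair. By (F3), they are more distant than its partner, so a shrink can move exactly these children. The remaining power of $z$ and the cost of the move add up to fewer than $C$ prices. By (F3), each of these prices is below $P_T(z)/C$. Both cases contradict optimality.

*Step 2: no cell is overpowered.* All clients are now leaves. The observation applies to any shrink at $t_v$ that moves only children outside $B_v$. If $v$ were overpowered, moving all of them would save at least $\theta/2$ and cost $O(\Delta)$.

*Step 3: every change of one level is matched by a move.* Let $x'$ arise from $x$ by setting the level of $v$ to $i$.

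Suppose that $i>x_v$. Apply enhanced sweep at $t_v$ up to the most distant client that $v$ covers at level $i$. This costs at most $h_v(i)-h_v(x_v)+2\zeta$. Each newly covered client is a leaf and the only child of its relay. It is therefore taken over, and its price is saved. No other power increases.

Suppose that $i<x_v$. Apply successive shrink at $t_v$ to the children with $\pi_v>h_v(i)+\zeta$. This saves at least $h_v(x_v)-h_v(i)-2\zeta$. Relays move at no cost. A moved client that $x'$ still covers can go to the other centre of its link at cost at most $2\zeta$. Any other moved client is newly uncovered and costs at most its price.

By (5), in both cases $c_T$ changes by at most $\mu(\Phi(x')-\Phi(x))+\mu/4$. Since $T$ is SPA-optimal and $\Phi$ is integral, $\Phi(x')\ge\Phi(x)$. □

## 6 The Complexity of Successive Power Adjustment

**Theorem 8.** For every fixed even $\alpha\ge2$, finding an SPA-optimal broadcast tree for nodes in the plane, with integer coordinates given in binary, is PLS-complete.

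*Proof.* Powers are integers, and there are polynomially many moves, each computable in polynomial time. The problem is thus in PLS.

For hardness, start from Proposition 1. Apply Propositions 3 and 4 and the construction of Section 5.2, and multiply all coordinates by a common denominator. By Propositions 7(b) and 3(a), every SPA-optimal tree $T$ gives the stable state $\xi(x(T))$. □

**Theorem 9.** Fix an even $\alpha\ge2$. For every $n$ there is a network in the plane with $n^{O(1)}$ nodes and $n^{O(1)}$-bit integer coordinates, and a tree $T_0$, such that every sequence of improving moves from $T_0$ to an SPA-optimal tree has at least $2^n$ moves.

*Proof.* Build the network for the system of Proposition 2. Let $x^0$ represent $\xi^0$ as in Proposition 3(b).

Prescribe the parents of the cluster nodes as follows. Each relay goes to its centre in (F2). Each client covered by $x^0$ goes to a centre that covers it, and each other client goes to its relay. Let $T_0$ be a cheapest tree with these parents.

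Attaching anchors to their centres and using the predecessor arcs shows that $c_{T_0}<R^\alpha$. So $T_0$ and all later trees $T$ are regular. By (5),
$$F(T_0)\le F_0+\mu\Phi(x^0)+\mu/4.$$

Restoring the prescribed parents in $T$ gives a tree of power $c_T-F(T)+F(T_0)$. This is at least $c_{T_0}\ge c_T$, so $F(T)\le F(T_0)$. Proposition 7(a) and integrality give $\Phi(x(T))\le\Phi(x^0)$. Proposition 3(b) then gives $E(\xi(x(T)))\le E(\xi^0)$.

A move at a node $z$ changes $x_v$ only if $t_v$ gains or loses a cluster node. In that case $z$ is the old or the new parent of this node. By regularity, $z$ is $t_v$, the centre of a neighbouring cell, or a node in a cluster at $v$. The vertices of $M$ are at least four links apart, so a move changes at most one variable of $\xi$.

The final state is stable by Propositions 7(b) and 3(a). Proposition 2 now gives the bound. □

**Corollary 10.** Fix an even $\alpha\ge2$, and assume that some problem in PLS has no polynomial-time algorithm. Then no polynomial iteration limit makes SPA return an SPA-optimal tree for all networks in the plane. This holds whether the initial tree comes from BIP or from any other polynomial-time algorithm.

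*Proof.* Otherwise, the problem of Theorem 8 could be solved in polynomial time. □

**Remark 2.** The hardness in Theorem 8 extends to multicast, which contains broadcast. It also extends to every neighbourhood that contains both operations, because its local optima are SPA-optimal. □

## 7 Conclusions

The iteration limit of SPA cannot be removed without losing a polynomial worst-case bound, even in the plane with $\alpha=2$. Finding one of its local optima by any method is as hard as any problem in PLS.

The results do not conflict with the good behaviour of SPA on random networks. They rely on very small improvements, and long coordinates are unavoidable: on a grid of polynomial size, $c_T$ is a polynomially bounded integer.

Three questions remain open. Does either operation alone give a PLS-complete problem in the plane? Does Theorem 9 hold with the BIP tree as $T_0$? Is the number of iterations polynomial after a random perturbation of the nodes?

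## Appendix A

We prove Proposition 4. Let $K$ bound the degree of $M$. Choose a large constant $D$, and then a large constant $\rho$ depending on $K$ and $D$.

*Curves.* Take a planar orthogonal drawing of $M$ on a polynomial grid, with vertices drawn as boxes of fixed size [8]. Scale it, round the bends, and reroute the edges inside the boxes, to obtain the following picture.

Each vertex is a disk of radius $\rho$, with its anchor at its rightmost point. Each edge is a curve of curvature at most $1/D$. It meets its vertex disks along horizontal rays, which leave them leftwards within distance $KD$ of their leftmost points. Nothing else comes within $100\rho$ of the centre of a vertex disk. The normal strips of width $D$ along the curves are embedded and disjoint.

The picture is assembled from finitely many kinds of pieces, translated by vectors of a fixed square lattice.

*Chains.* Use coordinates along and across a curve, with the vertex disk ending at abscissa $-0.8$. For $i=0,1,\dots$, place a unit disk with
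$$\text{centre }\big(1.6i,\;0.4(-1)^i\big)\quad\text{and anchor }\big(1.6i,\;1.4(-1)^i\big).$$
Move anchor 0 to $(0.28,1.36)$, and treat the other end in the same way. These disks are the inner cells of the edge.

A relative change of $O(1/D)$ in the spacing fits a whole number of disks on each piece. One extra disk on a straight piece corrects the parity. There are still only finitely many kinds of pieces.

For a straight chain, with the vertex disk replaced by a half-plane, direct calculation gives the following.

1. Circles 0 and 1 cross at $(1,0.4)$ and $(0.6,-0.4)$, and later links are congruent to this one. Circle 0 crosses the boundary of the half-plane at $(-0.8,1)$ and $(-0.8,-0.2)$. All these points lie outside the other disks and at distance more than $1.1$ from all anchors. No centre lies in another disk.
2. Any two anchors have squared distance above $8.5$. The three squared distances among three consecutive anchors sum to more than $28$.
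3. Anchors whose indices differ by $j\ge3$ are at distance at least $1.5j$.
4. For consecutive unit disks, the segment between their anchors properly crosses the segment between the two intersection points of their circles.

For large $D$ and $\rho$, these facts persist on every stretch of a curve of length at most $D/3$, with $1.4j$ in fact 3.

By fact 4, whatever the direction of the chain, one intersection point lies strictly to the left of one of the two anchors. Choose it as $o_e$. For a link at a vertex disk, either intersection point will do. This gives (G2), apart from the distance to the lines.

*Property (G1).* Let a disk of radius $\lambda$ contain at least two anchors, of which $k$ belong to unit disks.

Suppose first that it contains no vertex anchor. If $\lambda<D/10$, its anchors lie on one stretch as above. For $k=2$, fact 2 gives $\lambda^2>8.5/4>2$. The squared distances among three points of the disk sum to at most $9\lambda^2$, so three consecutive anchors give $\lambda^2>28/9>3$. In all other cases, two indices differ by some $j\ge\max\{3,k-1\}$, and $\lambda^2\ge0.49j^2>k+0.4$. If $\lambda\ge D/10$, the disjoint strips give $k=O(\lambda^2/D)\le\lambda^2/4$.

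Suppose next that it contains a vertex anchor. If $\lambda\ge10\rho$, it contains at most $(1+\lambda/(50\rho))^2$ vertex anchors. Their squared radii sum to at most $\lambda^2/4$, and again $k\le\lambda^2/4$. If $\lambda<10\rho$, there is just one vertex anchor, and the other $k\ge1$ anchors lie along its rays. The $i$th anchor along a ray is at distance at least $2\rho+i$ from it. Hence $2\lambda\ge2\rho+k/K$, and
$$\lambda^2\ge\rho^2+\rho k/K\ge\rho^2+2k.$$

This proves (G1). All requirements hold with a margin. We may therefore perturb the pieces so that centres and anchors are rational, and no anchor lies exactly to the left of its centre.

*Lines.* Call the disk of radius $r_v$ about $q_v$ an *obstacle*. The obstacles are pairwise disjoint by (G1), and they avoid all points $o_e$.

Leave $t_v$ along a short, non-horizontal segment that points leftwards and makes an obtuse angle with $q_v-t_v$. Such a direction exists by the last perturbation. Along this segment, the distance to $q_v$ grows at a positive rate.

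Enlarge the obstacles slightly, keeping them disjoint and away from the points $o_e$ and the far ends of these segments. Continue each line horizontally to the left. Where it would cross an enlarged obstacle, replace the chord by a close polygonal approximation of the shorter arc.

Only finitely many heights occur modulo the lattice, so only finitely many local configurations arise. Fix the short segments and the detours once for each configuration, with rational vertices in general position. Then every segment leads strictly leftwards, no line passes through a point $o_e$, and every meeting with a boundary circle is a transversal crossing.

By finiteness, all distances, slopes and angles involved have uniform bounds. This gives (G3) and the rest of (G2) for one constant $\kappa$. The construction only assembles polynomially many fixed pieces, so it runs in polynomial time. □
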